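# On the Least Reward a Data-gathering Vehicle Can Collect, Given the Mean and Variance of Its Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Karaman studied a planar vehicle with drift that collects independent, identically distributed, nonnegative rewards $r$ at Poisson-distributed targets. They conjectured that performance improves with the variance of the rewards. We determine exactly what the mean and variance guarantee. With target intensity $\lambda$, agility $\alpha$ and unlimited sensing range, the optimal reward per unit distance is at least $\sqrt{2\alpha\lambda\,\mathbb E r^2}$ for every reward distribution. When $\mathbb E r^2<\infty$, equality holds if and only if all nonzero rewards have the same value. For any positive mean and variance, every larger rate also occurs. If the third moment is finite, a receding-horizon planner with sensing range $S$ collects at least the guaranteed rate, less an explicit $O(S^{-1/2})$ term. In the language of last-passage percolation, the time constant of Hammersley's model with random weights is at least $2\sqrt{\mathbb E r^2}$, and the constant $2$ is optimal. We prove an analogous bound on the planar lattice. The proofs use an artificial terminal reward built from the ladder heights of a symmetric random walk.

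## I. Introduction

Suppose an aerial vehicle collects measurements from ground sensors scattered at random over a field. The vehicle cannot slow down, so it visits only some of them. Its reward at a sensor is the precision of the measurement taken there. A designer with a fixed budget can buy identical sensors, or a mixture of better and worse ones with the same average precision.

Ma and Karaman [1] modeled this choice in their maximum-reward motion problem. For exponential and geometric rewards they state, without proof, that the vehicle collects at least $\sqrt{\lambda\,\mathbb E r^2}$ per unit distance [1, Sec. VI-A]. They describe the exact rate as out of reach, and conjecture that higher variance gives better performance [1, Sec. VI-B].

This raises a design question: *How much reward is guaranteed by the mean and variance alone, and which distribution is the worst?*

At unit agility, we show that their bound can be improved by a factor of $\sqrt2$ and extended to every distribution. No further improvement in terms of these two moments is possible. The unique worst case is a field in which each sensor either fails or delivers one fixed precision.

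### A. Related Work

*1) Last-passage percolation on Poisson points:* Let $\gamma$ be the time constant of the heaviest increasing chain in a unit-intensity Poisson process with weights $r$. For unit weights, $\gamma=2$ [2], [3]. For general weights, Cator and Pimentel [4], following Martin [5], proved a shape theorem and the bound $\gamma\le2\int_0^\infty\mathbb P(r>x)^{1/2}dx$.

The closest work is that of Baslingker, Spivak and Virág [6]. They prove that, for universal constants $c,\bar c>0$,

$$c\,\mathcal J^{3/4}\le\gamma\le\bar c\,\mathcal J^{3/4},\qquad \mathcal J=\int_0^\infty\mathbb P(r>x)^{2/3}x^{1/3}\,dx, \tag{1}$$

together with a lattice analogue. This determines the order of $\gamma$, and it implies $\gamma\ge c'\sqrt{\mathbb E r^2}$ for an unspecified $c'>0$. We find the best constant and all cases of equality. Our bound does not replace (1) for weights spread over many scales.

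*2) Lattice models:* On the planar lattice, exponential and geometric rewards with mean $\mu$ and variance $\sigma^2$ give the rate $\mu+\sigma$ [1, Prop. 1]. Alevy and Krishnan [7] relate comparisons with this formula to correlations of Busemann increments. Ganguly, Ginsburg and Nam [8] showed that finite variance does not imply a finite rate.

*3) Monotone subsequences:* By the weighted Erdős–Szekeres theorem [9], every sequence of distinct numbers with nonnegative weights has a monotone subsequence whose weight is at least the $\ell^2$ norm of the weights. Our inequality is a random counterpart with twice the constant.

*4) Techniques:* Random boundary data and corner flips are standard in exactly solvable models, where they preserve a product measure [10], [11]. In our setting a flip need not preserve the measure, but it can only increase an expected maximum. Comparisons that change one site at a time also appear in [12]. The factorization in Lemma 1 is classical [13]. Its total mass is Spitzer's formula for the mean ladder height [14], and its form is that of Vigon's identities [15]. Our contribution is the comparison that this factorization yields for every reward distribution, and the analysis of its slack.

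### B. Contributions

Write $\rho=\sqrt{\mathbb E r^2}=\sqrt{\mu^2+\sigma^2}$. All results concern planar motion and i.i.d. nonnegative rewards.

| Setting | Result for the reward per unit distance |
|---|---|
| Lattice | At least $\rho$ (Theorem 1) |
| Poisson field | At least $\rho\sqrt{2\alpha\lambda}$ (Theorem 2) |
| Poisson field, $\rho<\infty$ | Equality exactly for on/off rewards (Theorem 3) |
| Poisson field, given $\mu,\sigma>0$ | Takes every value in $[\rho\sqrt{2\alpha\lambda},\infty]$ (Theorem 4) |
| Poisson field, range $S$, $\mathbb E r^3<\infty$ | At least $\rho\sqrt{2\alpha\lambda}\,(1-O(S^{-1/2}))$ (Theorem 5) |

### C. Organization

Section II states the problem. Section III treats the lattice and Section IV the continuous problem. Section V returns to sensor selection. The proofs are in the appendices.

## II. Problem Formulation

We use Problem 2 of [1].

**Dynamics:** The vehicle obeys $\dot x_1=v$ and $|\dot x_2|\le w$. Its agility is $\alpha=w/v>0$.

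**Targets and reward:** The targets form a Poisson process of intensity $\lambda>0$. Their rewards are i.i.d. copies of $r\ge0$, independent of the locations. We write $\nu$ for the law of $r$, and assume $\mathbb P(r>0)>0$. The rewards are *on/off* if $r\in\{0,b\}$ almost surely for some $b>0$. This includes constant rewards.

**Target-sensing region:** With sensing range $S$, the vehicle sees the targets up to longitudinal distance $S$ ahead.

**Task:** Let $T^*(L)$ be the largest reward of a feasible path that starts at the origin and covers longitudinal distance $L$. By superadditivity, the optimal rate

$$\mathbf R^*=\lim_{L\to\infty}\frac{\mathbb E T^*(L)}{L}\in(0,\infty]$$

exists. The iterative planner of [1] follows a best path across the visible region and then plans again. Each iteration meets a fresh part of the field. So, when $L$ is a multiple of $S$, its mean reward satisfies

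$$\mathbb E R_{\rm iterative}(L;S)=\mathbb E T^*(S)/S. \tag{2}$$

When $\mathbb E r^3<\infty$, we write $\tau=\mathbb E r^3/\rho^3$. We also write $x^\pm=\max(\pm x,0)$.

## III. Preliminaries: A Lower Bound on State Lattices

Place i.i.d. copies of $r$ on $\mathbb N^2$. Let $T^*_{\rm lat}(n)$ be the largest reward of an up-right path of $n$ vertices from the origin, and let $\mathbf R^*_{\rm lat}=\lim_n\mathbb E T^*_{\rm lat}(n)/n$.

### A. An Artificial Terminal Reward

We will pay the vehicle a random bonus that depends on where it leaves the region. The increments of the bonus come from the following factorization.

**Lemma 1.** *Suppose $\rho<\infty$. There is a finite measure $\Pi$ on $(0,\infty)$ whose tail $f(z)=\Pi(z,\infty)$ satisfies*

$$\int_0^\infty f(p+z)f(z)\,dz=\mathbb E(r-p)^+\qquad(p\ge0). \tag{3}$$

*Moreover:*

*(i) $\int_0^\infty f=\rho$;*

*(ii) every positive point of the support of $\nu$ is in the support of $\Pi$;*

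*(iii) $\int_0^\infty zf(z)\,dz\le\mathbb E r^3/(2\rho)$.*

The proof is in Appendix A. Since $f$ may exceed one, we level it to obtain a probability tail. Set

$$z_0=\sup\Big\{z\ge0:\int_0^zf\ge z\Big\},\qquad f_0=\begin{cases}1&\text{on }[0,z_0),\\ f&\text{on }[z_0,\infty).\end{cases}$$

The function $z\mapsto\int_0^zf-z$ is concave, vanishes at $0$ and $z_0$, and is negative beyond $z_0$. Hence $f(z_0)\le1$, and $f_0$ is the tail of a random variable $I\ge z_0$. Also,

$$\int_0^y(f-f_0)\ge0\ \text{ for all }y,\qquad\text{with equality for }y\ge z_0. \tag{4}$$

In particular, $\mathbb E I=\rho$.

**Lemma 2.** *Let $I,J$ have tail $f_0$, with $I,J,r$ independent. Put $D=I-J$, $I'=r+D^+$ and $J'=r+D^-$. Then, for all $p,q\ge0$,*

$$\mathbb E\big[\min(I'-p,J'-q)^+\big]\ \ge\ \mathbb E\big[\min(I-p,J-q)^+\big].$$

The proof is in Appendix B. The lemma says that one true reward is worth at least as much as the bonus it displaces, whatever the values of the competing routes.

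### B. Mean Reward on the Lattice

**Theorem 1.** *For every reward distribution, $\mathbf R^*_{\rm lat}\ge\rho$. If $\mathbb E r^3<\infty$, then for every $n\ge1$,*

$$\mathbb E T^*_{\rm lat}(n)\ge n\rho-\sqrt{2n\,\mathbb E r^3/\rho}. \tag{5}$$

The proof is in Appendix C.

**Remark 1.** Constant rewards give $\mathbf R^*_{\rm lat}=\rho$. The bound is also asymptotically tight for sparse rewards. A Bernoulli$(p)$ reward has $\rho=\sqrt p$. It is dominated by the geometric reward with $\mathbb P(r\ge k)=p^k$, whose rate is $\mu+\sigma=\sqrt p/(1-\sqrt p)$.

## IV. Analysis of the Continuous Problem

### A. Fundamental Limits

The change of variables $y_{1,2}=\sqrt{\alpha\lambda/2}\,(x_1\pm x_2/\alpha)$ turns the targets into a unit-intensity Poisson process. A set of targets can be visited exactly when it is a *chain* in the positive quadrant, that is, increasing in both coordinates. Thus $T^*(L)$ is the weight of the heaviest chain in the triangle $\{y_1,y_2\ge0,\ y_1+y_2\le L\sqrt{2\alpha\lambda}\}$.

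Let $N(x,y)$ be the weight of the heaviest chain in $(0,x]\times(0,y]$, and let $\gamma=\lim_t\mathbb E N(t,t)/t$. If $\gamma<\infty$, the subadditive ergodic theorem and invariance under area-preserving maps give, as in [4],

$$N(tx,ty)/t\to\gamma\sqrt{xy}\quad\text{in }L^1. \tag{6}$$

The triangle $y_1+y_2\le\ell$ contains a square of side $\ell/2$. Conversely, each chain in it lies in one of the $k$ rectangles with sides $(j+1)\ell/k$ and $(k-j)\ell/k$, where $0\le j<k$. Letting $\ell\to\infty$ and then $k\to\infty$ gives

$$\mathbf R^*=\tfrac12\gamma\sqrt{2\alpha\lambda}. \tag{7}$$

The inscribed square shows that (7) also holds when $\gamma=\infty$.

**Theorem 2 (Guaranteed mean reward).** *For every reward distribution,*

$$\mathbf R^*\ge\sqrt{2\alpha\lambda\,\mathbb E r^2}.$$

*Equivalently, $\gamma\ge2\rho$.*

**Theorem 3 (The worst distributions).** *Suppose $\rho<\infty$. Equality holds in Theorem 2 if and only if the rewards are on/off.*

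The proofs are in Appendices D and E. For $\mu>0$ and $\sigma\ge0$, exactly one on/off law has mean $\mu$ and variance $\sigma^2$. It takes the value $\rho^2/\mu$ with probability $\mu^2/\rho^2$. The next result shows that the two moments impose no constraint beyond Theorem 2.

**Theorem 4 (Attainable rates).** *Fix $\mu,\sigma>0$. As the reward distribution ranges over those with mean $\mu$ and variance $\sigma^2$, the set of values of $\mathbf R^*$ is*

$$\Big[\sqrt{2\alpha\lambda(\mu^2+\sigma^2)},\ \infty\Big].$$

*Every finite value is attained by bounded rewards.*

The proof is in Appendix F. The unboundedness of this set comes from (1).

### B. Sensing Requirements

**Theorem 5.** *Suppose $\mathbb E r^3<\infty$. For every $S>0$ and every positive multiple $L$ of $S$,*

$$\mathbb E R_{\rm iterative}(L;S)\ge\sqrt{2\alpha\lambda\,\mathbb E r^2}\left(1-\sqrt{\frac{2\tau}{S\sqrt{2\alpha\lambda}}}\right).$$

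The proof is in Appendix D. Hence a range $S\ge2\tau/(\delta^2\sqrt{2\alpha\lambda})$ secures a fraction $1-\delta$ of the guaranteed rate, for any mission length.

**Remark 2.** The required range of this planner must grow linearly in $\tau$. For on/off rewards, $\mu=\rho/\tau$. The reachable triangle in one iteration holds expected reward $\mu\ell^2/2$, where $\ell=S\sqrt{2\alpha\lambda}$. The planner therefore obtains at most a fraction $\ell/(2\tau)$ of the guaranteed rate. We do not claim that the dependence on $\delta$ is optimal.

## V. Discussion

*a) On sensor selection:* In the estimation problem of [1], the total reward is the gain in posterior precision. Identical sensors of precision $\mu$ give the rate $\mu\sqrt{2\alpha\lambda}$. By Theorem 2, any mixture with the same mean improves this by a factor of at least $\sqrt{1+\sigma^2/\mu^2}$.

For exponential precisions with $\mu=\alpha=\lambda=1$, Theorems 2 and 3 give $\mathbf R^*>2$. The bound stated in [1] is $\sqrt2$, and the simulations reported there indicate at least $2.1$.

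*b) On the variance conjecture:* The conjecture is true for guaranteed performance: at a fixed mean, the worst rate increases strictly with the variance. It is also true whenever the law of smaller variance is on/off.

It is false for arbitrary pairs of laws, as (1) already implies. Theorem 3 shows that it fails even for the exponential law, which beats every on/off law with the same mean and a slightly larger variance. The same holds for every law with finite variance that is not on/off.

## VI. Conclusion

In a planar Poisson field, the second moment of the rewards gives a sharp lower bound on the optimal rate, and on/off rewards are the only extremal case. We have not determined the worst lattice distribution for a given mean and variance, or the sharp constant in higher dimensions.

## Appendix A. Proof for Lemma 1

Consider the random walk whose steps are $\pm r$, with an independent fair sign, and let $F$ be its step law. The walk is symmetric and nondegenerate, so it almost surely enters $(0,\infty)$. Let $H$ be its first positive value, and let $H'$ be an independent copy.

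By symmetry, the Wiener–Hopf factorization [13, Ch. XII.3] reads

$$\delta_0-F=\kappa\,\big(\delta_0-\mathcal L(H)\big)*\big(\delta_0-\mathcal L(-H')\big).$$

Here $\mathcal L$ denotes the law, and $\kappa\in(0,1]$ is the probability that the first weak ladder height is nonzero. Evaluating both sides on $(t,\infty)$ for $t\ge0$ gives

$$\mathbb P(r>t)=2\kappa\,\mathbb P(H-H'\le t<H).$$

Integrating over $t>p$ gives

$$\mathbb E(r-p)^+=2\kappa\,\mathbb E\big[\min(H-p,H')^+\big]=2\kappa\int_0^\infty\mathbb P(H>p+z)\,\mathbb P(H>z)\,dz.$$

So (3) holds with $\Pi=\sqrt{2\kappa}\,\mathcal L(H)$.

For (i), integrate (3) over $p$ to obtain $(\int f)^2=2\int_0^\infty\mathbb E(r-p)^+dp=\rho^2$.

For (ii), the first step of the walk shows that $\mathcal L(H)\ge\nu/2$ on $(0,\infty)$.

For (iii), identity (3) gives

$$\iint|y-z|f(y)f(z)\,dy\,dz=2\int_0^\infty p\,\mathbb E(r-p)^+dp=\tfrac13\mathbb E r^3.$$

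Write $f=\int\mathbf 1_{[0,k)}\,\Pi(dk)$. For $k\le k'$,

$$\int_0^k\!\!\int_0^{k'}|y-z|\,dz\,dy=\frac{kk'(k+k')}6+\frac{k(k'-k)^2}3\ge\frac{kk'(k+k')}6.$$

Integrating against $\Pi\otimes\Pi$ yields $\frac13\mathbb E r^3\ge\frac13\rho\int k^2\,\Pi(dk)=\frac23\rho\int zf(z)\,dz$. ∎

## Appendix B. Proof for Lemma 2

By symmetry, assume $p\ge q$.

*Case $p\ge z_0$.* Since $I',J'\ge r$, the left side is at least $\mathbb E(r-p)^+$. The right side equals

$$\int_0^\infty f_0(p+z)f_0(q+z)\,dz\le\int_0^\infty f(p+z)f_0(z)\,dz\le\int_0^\infty f(p+z)f(z)\,dz.$$

The first inequality holds because $f_0=f$ on $[p,\infty)$ and $f_0$ is nonincreasing. The second follows from (4), because $f(p+\cdot)$ is nonnegative and nonincreasing. By (3), the last integral is $\mathbb E(r-p)^+$.

*Case $p<z_0$.* Now $I>p$ and $J>q$ almost surely. Since $I=\min(I,J)+D^+$ and $J=\min(I,J)+D^-$, the right side equals

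$$\mathbb E\min(I,J)+\mathbb E\min(D^+-p,\,D^--q).$$

Dropping the positive part shows that the left side is at least

$$\mathbb E r+\mathbb E\min(D^+-p,\,D^--q).$$

Finally, $\mathbb E\min(I,J)=\int f_0^2\le\int f^2=\mathbb E r$. Here the inequality is Jensen's on $[0,z_0]$, where $f$ has average one, and the last equality is (3) at $p=0$. ∎

## Appendix C. Proof for Theorem 1

Assume first that $\mathbb E r^3<\infty$.

A *staircase* $\Gamma$ is a lattice path from $(0,n)$ to $(n,0)$ with steps $e_1$ and $-e_2$. Let $\Lambda$ be the set of vertices $\mathbf v$ whose cell $\mathbf v+[0,1]^2$ lies between the axes and $\Gamma$. For $\mathbf u\in\Gamma$, let $T_\Gamma(\mathbf u)$ be the largest reward of an up-right path from the origin to $\mathbf u$, counting only vertices in $\Lambda$.

Give the edges of $\Gamma$ independent copies of $I$, independent of the rewards. Define a bonus $\phi$ on $\Gamma$ as follows. It starts at $\phi(0,n)=0$, falls by the edge variable at each $e_1$ step, and rises by the edge variable at each $-e_2$ step. Set

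$$V(\Gamma)=\mathbb E\max_{\mathbf u\in\Gamma}\big[T_\Gamma(\mathbf u)+\phi(\mathbf u)\big].$$

*A flip does not decrease $V$.* Suppose $\Gamma$ passes through $\mathbf v+e_2,\ \mathbf v,\ \mathbf v+e_1$. Let $\Gamma'$ pass through $\mathbf v+e_1+e_2$ instead of $\mathbf v$, so that $\mathbf v$ joins $\Lambda$.

Use the same variables on all shared edges. At the flipped corner, use $I$ on the horizontal edge and $J$ on the vertical edge of both staircases. The two bonuses then agree at all shared vertices, and $\phi(\mathbf v+e_1)=\phi(\mathbf v+e_2)-D$.

Define three quantities:

- $A$ is the maximum of $T_\Gamma+\phi$ over the part of $\Gamma$ up to $\mathbf v+e_2$.
- $B=T_\Gamma(\mathbf v)+\phi(\mathbf v+e_2)$.
- $C$ is the maximum of $T_\Gamma+\phi+D$ over the part of $\Gamma$ from $\mathbf v+e_1$ onward.

The triple $(A,B,C)$ is independent of $(I,J,r(\mathbf v))$. Since $T_\Gamma(\mathbf v+e_i)\ge T_\Gamma(\mathbf v)$, both $q=A-B$ and $p=C-B$ are nonnegative. The maximum for $\Gamma$ is

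$$\max(A,\,C-D,\,B+J)=\max(A,C-D)+\min(I-p,J-q)^+.$$

For $\Gamma'$, a path can collect $r(\mathbf v)$ and then stop at the better of $\mathbf v+e_1$ and $\mathbf v+e_2$. This earns $B+r(\mathbf v)+D^-=B+J'$. Also, $T_{\Gamma'}\ge T_\Gamma$ at shared vertices. So the maximum for $\Gamma'$ is at least

$$\max(A,\,C-D,\,B+J')=\max(A,C-D)+\min(I'-p,J'-q)^+.$$

Conditioning on $(A,B,C)$ and applying Lemma 2 gives $V(\Gamma')\ge V(\Gamma)$.

*The first and last staircases.* The staircase along the axes has $V=\mathbb E\phi(0,0)=n\rho$. Successive flips lead from it to the staircase with $\Lambda=\{\mathbf v:v_1+v_2\le n-1\}$.

On that staircase, $T_\Gamma\le T^*_{\rm lat}(n)$. The bonus is maximal at one of the vertices $(k,n-k)$, and $Z_k=\phi(k,n-k)$ is a symmetric random walk with steps distributed as $D$. Hence

$$n\rho\le\mathbb E T^*_{\rm lat}(n)+\mathbb E\max_{0\le k\le n}Z_k.$$

Lévy's maximal inequality gives $\mathbb E\max_kZ_k\le2\,\mathbb E Z_n^+\le\sqrt{n\,\mathbb E D^2}$. By Lemma 1(iii),

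$$\mathbb E D^2\le2\,\mathbb E(I-z_0)^2=4\int_{z_0}^\infty(z-z_0)f(z)\,dz\le2\,\mathbb E r^3/\rho.$$

This proves (5). For general $r$, apply (5) to $\min(r,K)$, and let $n\to\infty$ and then $K\to\infty$. ∎

## Appendix D. Proof for Theorems 2 and 5

Assume $\mathbb E r^3<\infty$. Work in the coordinates of Section IV-A, and put $\ell=S\sqrt{2\alpha\lambda}$.

Divide the quadrant into square cells of side $\varepsilon=\ell/(n+1)$, and give each lattice vertex the total reward in its cell. The cells with $v_1+v_2\le n-1$ lie in the triangle $y_1+y_2\le\ell$. Their rewards are i.i.d., with $j$th moment $\varepsilon^2\,\mathbb E r^j+O(\varepsilon^4)$ for $j=2,3$.

Almost surely, for all large $n$, no two targets in the triangle share a row or a column of cells. The targets in the cells of any up-right lattice path then form a chain, so $T^*_{\rm lat}(n)\le T^*(S)$.

Each $T^*_{\rm lat}(n)$ is at most the total reward in the triangle, which is integrable. The reverse Fatou lemma and (5) therefore give

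$$\mathbb E T^*(S)\ge\limsup_{n\to\infty}\mathbb E T^*_{\rm lat}(n)\ge\ell\rho-\sqrt{2\ell\,\mathbb E r^3/\rho}.$$

With (2), this is Theorem 5. For Theorem 2, apply this bound to $\min(r,K)$, and let $S\to\infty$ and then $K\to\infty$. ∎

## Appendix E. Proof for Theorem 3

Suppose $r=b$ with probability $p$ and $r=0$ otherwise. The nonzero targets have intensity $p$, so $\gamma=2b\sqrt p=2\rho$ by [2], [3].

For the converse, suppose the rewards are not on/off. Assume, for a contradiction, that $\gamma\le2\rho$. We compute the slack in a continuous version of the comparison above, and show that it must be both sublinear and linear in the size of the region.

We use the Mecke formula [16, Ch. 4]. It evaluates the expectation of a sum over distinct points of a Poisson process by inserting those points into the process and integrating against their intensity.

### A. An Identity for the Slack

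Fix a large $X$. For $0\le x\le X$, let $g_t(x)$ be the weight of the heaviest chain in $(x,X]\times[-t,0]$. Let $h$ be an independent compound Poisson process with jump measure $\Pi$ and $h(0)=0$. Define

$$W_t=h+g_t,\qquad M_t=\max_{[0,X]}W_t,$$

$$G_t^-(x)=\max_{[0,x]}W_t-W_t(x),\qquad G_t^+(x)=\max_{[x,X]}W_t-W_t(x).$$

The function $W_t$ is a right-continuous step function, and it increases only at jumps of $h$. We drop the subscript $t$ when it is fixed.

As $t$ grows, a new target with abscissa $x$ enters below all the others, so it can only begin a chain. It raises $M$ by $(r+W(x)-M)^+$. With $Q(p)=\mathbb E(r-p)^+$, it follows that

$$\mathbb E M_t-\mathbb E M_0=\int_0^t\mathbb E\int_0^XQ\big(\max(G_s^-(x),G_s^+(x))\big)\,dx\,ds. \tag{8}$$

Now fix $t$ and $a>0$. If $M-W(0)\ge a$, exactly one jump of $h$ is the first point at which $W$ exceeds $M-a$. Otherwise there is no such jump.

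Insert a jump of size $k$ at a continuity point $x$ of $W$. The new maximum is $W(x)+\max(G^-(x),\,k+G^+(x))$. So the inserted jump is that first point exactly when

$$G^+(x)<a\le G^+(x)+k-G^-(x).$$

Apply the Mecke formula, multiply by $f(a)$, and integrate over $a=G^+(x)+z$. This gives

$$\mathbb E\int_0^{M-W(0)}f(a)\,da=\mathbb E\int_0^X\!\!\int_0^\infty f(G^-(x)+z)\,f(G^+(x)+z)\,dz\,dx. \tag{9}$$

For $p,q\ge0$, define

$$\Phi(p,q)=Q(\max(p,q))-\int_0^\infty f(p+z)f(q+z)\,dz.$$

By (3), for $p\ge q$,

$$\Phi(p,q)=\int_0^\infty f(p+z)\big[f(z)-f(q+z)\big]\,dz\ge0.$$

The function $\Phi$ is symmetric, and it is continuous because $f\in L^2$. Put $e(t)=\mathbb E\int_0^X\Phi(G_t^-(x),G_t^+(x))\,dx$. Combining (8) and (9),

$$\mathbb E M_t-\mathbb E M_0=\int_0^t\Big[\mathbb E\int_0^{M_s-W_s(0)}f(a)\,da+e(s)\Big]ds. \tag{10}$$

### B. The Total Slack Is Sublinear

Let $t_1=X/9$. For each fixed $k$,

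$$M_{t_1}\le\max_{0\le j<k}\big[h((j+1)X/k)+g_{t_1}(jX/k)\big].$$

Use (6), the law of large numbers for $h$, and the assumption $\gamma\le2\rho$. Letting $X\to\infty$ and then $k\to\infty$ gives

$$\limsup_{X\to\infty}\frac{\mathbb E M_{t_1}}X\le\max_{0\le s\le1}\Big[\rho(1-s)+\tfrac23\rho\sqrt s\Big]=\rho+\frac\rho9.$$

Since $\mathbb E M_0=\mathbb E h(X)=\rho X$, we obtain

$$\mathbb E M_{t_1}-\mathbb E M_0\le\rho t_1+o(X). \tag{11}$$

For every $t\le t_1$,

$$M_t-W_t(0)\ge h(X)-g_{t_1}(0). \tag{12}$$

The right side, divided by $X$, tends in probability to $\rho-\gamma/3>0$. So the first term in the integrand of (10) is $\rho-o(1)$, uniformly in $s\le t_1$. Then (10) and (11) imply

$$\int_0^{t_1}e(t)\,dt=o(X). \tag{13}$$

### C. The Profile Stays Near Its Maximum

For $\varepsilon>0$, let $E_t=\{x\in[0,X]:W_t(x)\ge M_t-\varepsilon\}$, and write $|\cdot|$ for Lebesgue measure. We claim that, for every $\eta>0$,

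$$\mathbb P\big(M_t>W_t(0),\ |E_t|\le\eta\big)\le\eta\,\big(f(0)+\rho/\varepsilon\big). \tag{14}$$

Define

$$d(x)=\big|\{y\in(x,X]:G^+(y)=0,\ W(y)\ge W(x)-\varepsilon\}\big|.$$

When $M>W(0)$, the first maximizer $x^*$ of $W$ is a jump of $h$, and $d(x^*)\le|E_t|$.

A jump of size $k$ inserted at $x$ becomes the first maximizer exactly when $G^+(x)=0$ and $k>G^-(x)$. The insertion does not change $d(x)$. By the Mecke formula, the probability in (14) is therefore at most

$$\mathbb E\int_0^Xf(G^-(x))\,\mathbf 1\{G^+(x)=0,\ d(x)\le\eta\}\,dx.$$

Where $G^+(x)=0$, we have $G^-(x)=M-W(x)$. Split these points into the sets

$$B_j=\{x:G^+(x)=0,\ j\varepsilon\le M-W(x)<(j+1)\varepsilon\},\qquad j\ge0.$$

For $x\in B_j$ we have $d(x)\ge|B_j\cap(x,X]|$. So the points of $B_j$ with $d(x)\le\eta$ have measure at most $\eta$. The integral is thus at most $\eta\sum_{j\ge0}f(j\varepsilon)\le\eta(f(0)+\rho/\varepsilon)$, which proves (14).

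### D. The Total Slack Is Linear

*Choice of constants.* Since the rewards are not on/off, the support of $\nu$ contains points $0<b<b'$. Both are in the support of $\Pi$, by Lemma 1(ii). For $0<z<\min(b,b'-b)$, we then have $f(b+z)>0$ and $f(z)>f(b+z)$. Hence $\Phi(b,b)>0$.

Choose $\varepsilon\in(0,b/5)$ and $c_0>0$ so that $\Phi\ge c_0$ on $[b-3\varepsilon,b+3\varepsilon]^2$. Set

$$U=(b-\varepsilon,b+\varepsilon),\qquad\eta=\frac1{4(f(0)+\rho/\varepsilon)},\qquad\delta=\frac\varepsilon{8\rho}.$$

These choices do not depend on $X$, and both $\nu(U)$ and $\Pi(U)$ are positive.

*Good times.* Call $t\in[0,t_1-\delta]$ *good* if $\mathbb E(M_{t+\delta}-M_t)\le2\rho\delta$. Since $M_t$ is nondecreasing, (11) gives

$$\int_0^{t_1-\delta}\mathbb E(M_{t+\delta}-M_t)\,dt\le\delta\rho t_1+o(X).$$

So the good times have measure at least $t_1/2-o(X)$.

Fix a good $t$, and consider the event

$$\mathcal A=\{|E_t|>\eta,\ M_{t+\delta}\le M_t+\varepsilon\}.$$

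For large $X$, (12) gives $\mathbb P(M_t=W_t(0))\le1/4$, uniformly in $t$. The probability in (14) is at most $1/4$. Markov's inequality gives $\mathbb P(M_{t+\delta}>M_t+\varepsilon)\le1/4$. Hence $\mathbb P(\mathcal A)\ge1/4$.

*Two insertions create slack.* On $\mathcal A$, take $y<x<y'$ in $E_t$, with $h$ continuous at $y$. Insert

- a target with abscissa $y$, ordinate in $[-t-\delta,-t)$, and reward $r\in U$;
- a jump of $h$ at $y'$, with size $k\in U$.

Let $\widetilde W$ be the resulting profile at time $t+\delta$. Before the insertions, $W_t\le W_{t+\delta}\le M_t+\varepsilon$. The new target affects only positions to the left of $y$, and raises them by at most $r$. It can precede any chain counted by $g_t(y)$, so $\widetilde W(y-)\ge W_t(y)+r$. The new jump raises the profile by $k$ on $[y',X]$. Therefore

$$|\widetilde W(x)-M_t|\le\varepsilon,\qquad\Big|\max_{[0,x]}\widetilde W-M_t-r\Big|\le\varepsilon,\qquad\Big|\max_{[x,X]}\widetilde W-M_t-k\Big|\le\varepsilon.$$

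Both new gaps $G^\pm_{t+\delta}(x)$ lie in $[b-3\varepsilon,b+3\varepsilon]$, so $\Phi\ge c_0$ at $x$.

*The insertions can be recovered.* Given a configuration and a position $x$, call a pair consisting of a target and a jump *admissible* if the configuration arises by inserting that pair as above. Almost surely, each $x$ has at most one admissible pair.

Indeed, since $k>4\varepsilon$, the jump sits at the first point to the right of $x$ where $\widetilde W>\widetilde W(x)+2\varepsilon$. This determines the jump. Deleting it determines the original $W_t$ and $M_t$, which do not involve targets below ordinate $-t$.

Suppose two different targets were admissible with this jump, and delete the jump and one of them. The other, with abscissa $y\in E_t$ and reward $r\in U$, still forces $M_{t+\delta}\ge W_t(y)+r>M_t+\varepsilon$. This contradicts $\mathcal A$.

*Counting.* The triples $y<x<y'$ in $E_t$ have volume $|E_t|^3/6$. The Mecke formula now gives, for every good $t$,

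$$\begin{aligned}e(t+\delta)&\ge c_0\,\mathbb E\int_0^X\#\{\text{admissible pairs for }x\}\,dx\\&=c_0\,\delta\,\nu(U)\,\Pi(U)\,\mathbb E\big[\mathbf 1_{\mathcal A}|E_t|^3/6\big]\\&\ge c_0\,\delta\,\nu(U)\,\Pi(U)\,\eta^3/24.\end{aligned}$$

The last expression is positive and independent of $X$. Integrating over the good times contradicts (13). Hence $\gamma>2\rho$, and (7) completes the proof. ∎

## Appendix F. Proof for Theorem 4

By Theorems 2 and 3, the left endpoint is the minimum. It is attained by the on/off law $\nu_0$ with the given moments.

Take $Y\ge0$ with $\mathbb P(Y>x)=x^{-2}(\log x)^{-3/2}$ for large $x$. Then $\mathbb E Y^2<\infty$, while the integral $\mathcal J$ in (1) diverges. For $K\in[1,\infty]$, define

$$\nu_K=\theta\,\mathcal L(\min(Y,K))+(1-\theta)\,\nu_K',$$

where $\nu'_K$ is the on/off law that gives $\nu_K$ mean $\mu$ and variance $\sigma^2$. Since $\mu,\sigma>0$, one sufficiently small $\theta>0$ makes this possible for every $K$.

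By (1), $\gamma(\nu_\infty)=\infty$ and $\gamma(\nu_K)\to\infty$ as $K\to\infty$.

Fix a finite $K$, and let $B$ bound the supports of $\nu_0$ and $\nu_K$. The mixtures $(1-s)\nu_0+s\nu_K$ all have the prescribed moments. The mixtures at $s$ and $s'$ can be coupled so that they differ only on a Poisson set of targets of intensity $|s-s'|$. Their time constants thus differ by at most $2B\sqrt{|s-s'|}$.

By continuity, the mixtures attain every time constant between $2\rho$ and $\gamma(\nu_K)$. Let $K\to\infty$ and apply (7). ∎
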